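\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\ext}{ext}

\begin{document}

\title{Worst-Case Tie-Breaking Gives the Minimum Degree Algorithm\\ Quadratic Fill on Three-Dimensional Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum degree algorithm is a standard heuristic for ordering sparse matrices, but little has been proved about the quality of its orderings on meshes. We determine its worst case, up to a constant factor, on a three-dimensional model problem. For every sufficiently large $k$, ties can be broken so that the exact algorithm creates $\Omega(n^2)$ fill and $\Omega(n^3)$ arithmetic on the $27$-point grid with $n=k^3$ vertices. This is the order of a dense factorization. Nested dissection creates $O(n^{4/3})$ fill on the same grid. The closest earlier result, due to Berman and Schnitger, is a lower bound of $\Omega(n^{\log_3 4})$ for a two-dimensional torus.

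For the $7$-point Laplacian and every fixed $\epsilon>0$, we construct a $(1+\epsilon)$-approximate greedy minimum degree ordering with quadratic fill. For periodic tetrahedral meshes with suitable side lengths, we show that worst-case tie-breaking also gives quadratic fill under the minimum external degree rule. The grid results use a lemma that transfers greedy runs from the infinite lattice to a finite grid without any analysis of what happens at its boundary.
\end{abstract}

\section{Introduction}

The cost of a sparse Cholesky factorization depends on the order in which the variables are eliminated. In graph terms, eliminating a vertex deletes it and joins its neighbors into a clique, and the edges added in this way are the \emph{fill}. The minimum degree algorithm~\cite{TW67,Rose72} always eliminates a vertex with the fewest neighbors. Its descendants~\cite{Liu85,ADD96} supply the default orderings of many sparse direct solvers.

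The time needed to run this heuristic is now well understood. An exact ordering can be found in $O(nm)$ time on a graph with $n$ vertices and $m$ edges, which is conditionally optimal~\cite{CFF21,SKF27}. Fahrbach, Miller, Peng, Sawlani, Wang, and Xu~\cite{FMP18} showed that nearly-linear time suffices if each pivot may have degree up to $1+\epsilon$ times the minimum. As they point out, this guarantee concerns single steps and is not a bound on the total fill.

The total fill is what matters to a solver, and regular meshes are the traditional place to study it. On a $k\times k\times k$ grid with $n=k^3$ vertices, nested dissection has $O(n^{4/3})$ fill~\cite{George73,ESS76}, and even the natural banded ordering has $O(n^{5/3})$ fill. Berman and Schnitger~\cite{BS90} proved that badly broken ties can give minimum degree $\Omega(n^{\log_3 4})$ fill on a two-dimensional torus, where $\log_3 4\approx 1.26$. This leaves open whether the greedy rule guarantees any polynomial saving over a dense factorization on grids. We show that in three dimensions it does not.

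\paragraph{Main Results.}
The \emph{$27$-point grid} has vertex set $\{1,\dots,k\}^3$ and joins two points at $\ell_\infty$-distance one. It is the nonzero structure of trilinear finite elements on a cube.

\begin{theorem}\label{thm:27}
There is a constant $c>0$ such that, for every sufficiently large $k$, the $27$-point grid with $n=k^3$ vertices has an exact minimum degree ordering with fill at least $cn^2$ and operation count at least $cn^3$.
\end{theorem}

No ordering has more than $n^2$ fill or $n^3$ operations, so both exponents are tight. If the vertices are numbered in the order given by the theorem, then the usual rule of breaking ties by smallest index reproduces that order.

The \emph{$7$-point grid} joins two points at $\ell_1$-distance one. Here we obtain the same conclusion for the approximate orderings of~\cite{FMP18}, however small the fixed error is.

\begin{theorem}\label{thm:7}
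For every $\epsilon>0$ there is a constant $c_\epsilon>0$ such that, for every sufficiently large $k$, the $7$-point grid with $n=k^3$ vertices has a $(1+\epsilon)$-approximate greedy minimum degree ordering with fill at least $c_\epsilon n^2$ and operation count at least $c_\epsilon n^3$.
\end{theorem}

Many codes minimize the \emph{external} degree~\cite{Liu85}, defined in Section~\ref{sec:prelim}. Our last result covers this rule on a periodic mesh. The \emph{periodic Kuhn mesh} has vertex set $\Z_{k_1}\times\Z_{k_2}\times\Z_{k_3}$ and joins $v$ to $v\pm s$ for each nonzero $s\in\{0,1\}^3$. It arises from linear elements when every cube is cut into six tetrahedra.

\begin{theorem}\label{thm:kuhn}
Let $k_i=9c_i$, where $c_1,c_2,c_3$ are pairwise coprime and one of them is even. The periodic Kuhn mesh with $n=k_1k_2k_3$ vertices has a sequence of pivots, each of minimum degree and of minimum external degree, that creates a clique on more than $n/108$ vertices. Hence both rules admit orderings with $\Omega(n^2)$ fill.
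\end{theorem}

For example, the sides may be $9c$, $9(c+1)$, and $9(c+2)$ for any odd $c$.

These are worst-case theorems. They say nothing about random tie-breaking, or about the orderings that the randomized algorithm of~\cite{FMP18} is likely to return. The constants in Theorems~\ref{thm:27} and~\ref{thm:7} are very small. We do not settle the exact algorithm on the $7$-point grid, or the external degree rule on a grid with boundary.

\paragraph{Techniques.}
We make the connected components of eliminated vertices grow into long rods. Parallel rods that touch have their lengths out of phase, which keeps the greedy rule from joining them sideways. The rods run in all three coordinate directions, and a routing argument shows that their cliques force a clique of linear size in every continuation of the ordering. All of this is carried out on the infinite lattice. We then show that the influence of a boundary spreads at a bounded speed, so the center of a finite grid can follow the same run.

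\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and reviews earlier work, and Section~\ref{sec:overview} outlines the arguments. Section~\ref{sec:transfer} proves the transfer lemma, and Section~\ref{sec:boxes} constructs the rods. Theorems~\ref{thm:27}, \ref{thm:7}, and~\ref{thm:kuhn} are proved in Sections~\ref{sec:27}, \ref{sec:7}, and~\ref{sec:kuhn}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Fill Graphs and Regions}

A \emph{state} of a graph $G$ is a set $X$ of eliminated vertices. The other vertices are \emph{remaining}. A \emph{region} is a connected component $R$ of $G[X]$, and its \emph{boundary} $\partial R$ is the set of remaining vertices with a neighbor in $R$. The \emph{fill graph} is obtained from $G-X$ by making every boundary a clique. Thus a remaining vertex $v$ has closed neighborhood
\[
N^+[v]=(N_G[v]\setminus X)\ \cup\bigcup_{R:\,v\in\partial R}\partial R
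\]
and degree $\deg^+(v)=|N^+[v]|-1$. Degrees always refer to the fill graph. The next lemma is immediate from the definitions.

\begin{lemma}\label{lem:pivot}
Eliminating $v$ creates a region $R$ with $\partial R=N^+[v]\setminus\{v\}$. Afterward each $u\in\partial R$ satisfies $N^+[u]\supseteq\partial R$, and every other remaining vertex has the same neighborhood as before.
\end{lemma}

The \emph{filled graph} of an ordering is $G$ together with all of its fill. It is chordal~\cite{Rose72}. The \emph{operation count} is the sum of the squared degrees of the pivots. If the filled graph has a clique of size $s$, then the fill is at least $\binom s2-|E(G)|$ and the operation count is at least $\sum_{i<s}i^2$. Our graphs have $O(n)$ edges, so it always suffices to find a clique of size $\Omega(n)$.

\subsection{Minimum Degree Orderings}

\begin{definition}
A pivot is \emph{$\lambda$-greedy} if its degree is at most $\lambda$ times the degree of every remaining vertex. An ordering is a \emph{minimum degree ordering} if all its pivots are $1$-greedy. It is a \emph{$(1+\epsilon)$-approximate greedy minimum degree ordering} if they are all $(1+\epsilon)$-greedy.
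\end{definition}

Remaining vertices $u$ and $v$ are \emph{twins} if $N^+[u]=N^+[v]$. The \emph{external degree} $\ext(v)$ is the number of neighbors of $v$ that are not its twins, so $\ext(v)\le\deg^+(v)$. The minimum external degree rule eliminates a vertex that minimizes $\ext$, together with its twins.

\subsection{Related Works}

\paragraph{Computing Minimum Degree Orderings.}
George and Liu~\cite{GL89} survey the development of the heuristic, including its sensitivity to ties. Cummings, Fahrbach, and Fatehpuria~\cite{CFF21} gave an exact $O(nm)$ algorithm and a matching conditional lower bound. Samuelson, Kadosh, and Fairbanks~\cite{SKF27} achieved that time in linear space. These works and~\cite{FMP18} concern the cost of finding an ordering. Our bounds concern the cost of using it.

\paragraph{Fill on Meshes.}
The description of elimination as the merging of mesh elements goes back to George~\cite{George73} and to Eisenstat, Schultz, and Sherman~\cite{ESS76}. The idea of breaking ties so that regions merge in a prescribed hierarchical pattern is due to Berman and Schnitger~\cite{BS90}, and we use it throughout. In their pattern the number of remaining vertices still decays geometrically from one scale to the next. In ours a constant fraction of the vertices survives every scale. We know of no earlier quadratic lower bound for a grid. Lower bounds on separators from low-congestion routings, as used in Lemma~\ref{lem:clique}, are standard~\cite{LR99}.

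\section{Overview}\label{sec:overview}

\subsection{Growing Rods}

On the $27$-point grid, the interior of a box is a region whose boundary is the surface of the box. A vertex between two boxes has degree about equal to the sum of their surfaces minus their area of contact. Among boxes of equal size, the greedy rule therefore removes the largest contact. This tends to keep boxes round and to destroy a constant fraction of the surface at each scale.

We instead join thin rods end to end, which destroys almost no surface. The danger is a sideways merge of two parallel rods, whose contact can be a quarter of the surface of the shorter one. We color the rods red and blue so that parallel neighbors differ. Red pieces take the lengths $2,4,8,\dots$ and blue pieces take the lengths $3,6,12,\dots$. When a long piece is due to merge, its parallel neighbors are longer by at least a third. Since $1/3>1/4$, the sideways merge costs more than the end-to-end merge.

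\subsection{Crossing Rods and Boundaries}

Two perpendicular rods touch in a square as large as a cross-section. Such a contact can tie with an end-to-end merge, but cannot beat it. We may therefore stack rods in crossing layers. In one half-space we cross $x$-rods with $y$-rods, and in the other we cross $x$-rods with $z$-rods. Once the rods have length $\Theta(k)$, a few steps through their cliques can change all three coordinates. This rules out balanced separators of size $o(k^3)$.

Vertices near the boundary of a finite grid have smaller degrees, and there the algorithm is forced off our pattern. We let it do as it must. A vertex becomes unexpectedly cheap only by touching a region that has already gone wrong. While degrees are at most $\Delta$, every region has diameter at most $\Delta$, so the disturbance advances by $O(\Delta)$ per stage. These distances form a geometric series.

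\subsection{Significance to Combinatorial Scientific Computing}

Minimum degree performs far better on grids in practice than our bounds suggest. Theorem~\ref{thm:27} shows that the greedy rule alone cannot explain this in three dimensions. Any subquadratic bound for the $27$-point grid must use a property of the tie-breaking. By Theorem~\ref{thm:7}, no fixed accuracy in the degree estimates yields such a bound for the $7$-point grid either. Random tie-breaking is the natural next case to analyze.

\section{Transferring Lattice Runs to Finite Grids}\label{sec:transfer}

Let $\Gamma$ be the infinite $7$-point or $27$-point graph on $\Z^3$, and let $\Gamma_k$ be the corresponding finite grid. Write $Q(\rho)=\{v\in\Z^3:\|v\|_\infty\le\rho\}$.

\begin{definition}
A \emph{stage} on $\Gamma$ consists of a starting state, a threshold $D\ge1$, and a family of disjoint finite sequences of remaining vertices, called \emph{moves}. Executing a move eliminates its vertices in order. The stage is \emph{$\lambda$-valid} if the following hold in every state reached by executing finitely many of its moves.
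\begin{enumerate}
\item[(V1)] Every remaining vertex has degree at least $D$.
\item[(V2)] If any further move is executed, its pivots are $\lambda$-greedy and have degree at most $\lambda D$, and they end up in a single region.
\end{enumerate}
A \emph{$\lambda$-valid schedule} is a finite sequence of $\lambda$-valid stages in which stage $s$ starts from $X_{s-1}$. Here $X_0=\emptyset$, and $X_s$ is $X_{s-1}$ together with all moves of stage $s$.
\end{definition}

\begin{lemma}\label{lem:transfer}
Take a $\lambda$-valid schedule with $\lambda\ge1$ and thresholds $D_1,\dots,D_h$. Put $\Delta_s=\lceil\lambda\max_{t\le s}D_t\rceil$, and let $\rho$ be a positive integer. If $k\ge2\rho+1+10\sum_s\Delta_s$, then a translate of $\Gamma_k$ containing $Q(\rho)$ has a sequence of $\lambda$-greedy pivots whose final state agrees with $X_h$ on $Q(\rho)$.
\end{lemma}

The \emph{extent} of a set is the largest number of values that one coordinate takes on it. We first show that cheap pivots create regions of small extent.

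\begin{lemma}\label{lem:extent}
Work in $\Gamma$, or in $\Gamma_k$ with $k>2\Delta+1$. If all regions have extent at most $\Delta$, then this remains true after a pivot of degree at most $\Delta$.
\end{lemma}

\begin{proof}
The new region $R$ has extent at most $2\Delta+1$, so it contains no entire coordinate plane of the graph. Coordinate planes are connected. Hence each one that meets $R$ also meets $\partial R$, and the extent of $R$ is at most $|\partial R|\le\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
By Lemma~\ref{lem:extent}, regions in $\Gamma$ have extent at most $\Delta_s$ during stage $s$. This also holds in $X_s$, because any finite connected part of $X_s$ is eliminated after finitely many moves.

Let $\rho_s=\rho+5\sum_{t>s}\Delta_t$, and translate the grid to contain $Q(\rho_0)$. We show by induction that the grid can reach a state that agrees with $X_s$ on $Q(\rho_s)$, using $\lambda$-greedy pivots of degree at most $\Delta_s$. Its regions then also have extent at most $\Delta_s$. The claim is trivial before the first stage.

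For stage $s$, write $r=\rho_{s-1}$, $D=D_s$, and $\Delta=\Delta_s$. While regions have extent at most $\Delta$, the set $N^+[v]$ is determined by the state within $\ell_\infty$-distance $\Delta+1$ of $v$. By (V1), every remaining vertex of $Q(r-\Delta-1)$ therefore has degree at least $D$ in the grid.

First, eliminate minimum degree vertices of the grid until no degree is below $D$. We claim that each of these pivots creates a region with a vertex outside $Q(r-\Delta-1)$. This is clear if the pivot itself lies outside. If it lies inside, its degree has changed. By Lemma~\ref{lem:pivot} it is then adjacent to the region of an earlier such pivot, and the claim follows by induction. The bound on extents now shows that all these pivots lie outside $Q(r-2\Delta)$. On that cube the state still agrees with $X_{s-1}$.

Second, execute one at a time the moves that meet $Q(r-5\Delta)$, both in the grid and in $\Gamma$. Each lies within one region, and hence within $Q(r-4\Delta-1)$. The pivots and all vertices whose neighborhoods they change lie in $Q(r-3\Delta-1)$. These vertices have the same degrees in the two graphs. Every other vertex of the grid keeps its degree, which is at least $D$. By (V2), each pivot is $\lambda$-greedy in the grid. The resulting state agrees with $X_s$ on $Q(r-5\Delta)=Q(\rho_s)$.
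\end{proof}

\section{Merging Boxes into Crossing Rods}\label{sec:boxes}

This section contains the geometry shared by Theorems~\ref{thm:27} and~\ref{thm:7}. A \emph{box} is a product of three nondegenerate closed intervals with even integer endpoints. Its \emph{surface} $S(B)$ is the set of lattice points on its faces. In a tiling of $\mathbb{R}^3$ by boxes, two boxes are \emph{in contact} if their intersection is two-dimensional. The \emph{weight} of the contact is $|S(B)\cup S(B')|$. A \emph{merge} replaces two boxes that share a whole face of each by their union.

\begin{lemma}\label{lem:monotone}
A merge does not decrease the minimum weight of a contact.
\end{lemma}

\begin{proof}
Suppose $B$ and $C$ merge into $\widetilde B$, which is in contact with $B'$. We may assume that $B$ was in contact with $B'$. Let $F$ be the set of lattice points interior to the face $B\cap C$, and let $F^*$ be the corresponding set on the opposite face of $C$. Then $|F^*|=|F|$ and $S(\widetilde B)\supseteq(S(B)\setminus F)\cup F^*$. The set $F^*$ misses $B$. It also misses $B'$, because $\widetilde B\cap B'$ lies in a single face of $\widetilde B$, and that face meets $B$. Hence $|S(\widetilde B)\cup S(B')|\ge|S(B)\cup S(B')|$.
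\end{proof}

\subsection{The Sequence of Tilings}

Fix powers of two $q\ge4$ and $U\ge2$. The \emph{block} $(i,j,l)\in\Z^3$ is the cube $q(i,j,l)+[0,q]^3$. We give each block a direction and a color as follows.
\begin{center}
\begin{tabular}{l|c|l}
Position & Direction & Blue if (otherwise red)\\\hline
$i<0$, $l$ even & $x$ & $j$ is even\\
$i<0$, $l$ odd & $y$ & $i$ is even\\
$i\ge0$, $j$ even & $x$ & $l$ is even\\
$i\ge0$, $j$ odd & $z$ & $i$ is even
\end{tabular}
\end{center}
A \emph{rod} is a maximal row of consecutive blocks that all have the direction of that row. Each rod has a single color. The red $x$-rods end at the plane $x=0$, and all other rods are infinite in both directions. Parallel rods in contact have different colors. Perpendicular rods are in contact along at most one face of a block.

Figure~\ref{fig:rounds} describes the merges. A \emph{piece} is a box made of consecutive blocks of a rod, and its \emph{length} is the number of these blocks.

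\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}
\begin{enumerate}
\item Start from the tiling by the cubes $2v+[0,2]^3$ for $v\in\Z^3$.
\item \emph{Aligned rounds.} For $s=2,4,\dots,q/2$, merge the boxes in pairs along each axis in turn. The side lengths change as $(s,s,s)\to(2s,s,s)\to(2s,2s,s)\to(2s,2s,2s)$, and all endpoints remain multiples of the corresponding side lengths. This produces the blocks.
\item Index the blocks of a rod by their coordinate $t$ along it. On each blue rod, choose $t_0\in\{-U-2,-U-1,-U\}$ so that block $t_0$ has $i+j+l\equiv0\pmod 3$.
\item \emph{Rod rounds.} For $\ell=2,3,4,6,8,12,\dots,2U,3U$, merge pairs of pieces to form the following pieces of length $\ell$, where $m$ ranges over the integers.
\begin{enumerate}
\item If $\ell$ is a power of two, form the intervals $[m\ell,(m+1)\ell)$ on red rods.
\item If $\ell=2$, also form $\{t_0+3m+1,\,t_0+3m+2\}$ on blue rods.
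\item If $3$ divides $\ell$, form $[t_0+m\ell,\,t_0+(m+1)\ell)$ on blue rods.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{The rounds of merges. The merges of one round involve disjoint pairs of boxes.}
\label{fig:rounds}
\end{figure}

\begin{lemma}\label{lem:weights}
All merges of a round have the same weight $W$. After any finite set of them, every contact has weight at least $W$. In rod round $\ell$ this weight is
\[
W_\ell=4q^2(\ell+1)+4-(q+1)^2 .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:monotone}, it suffices to consider the start of a round. In an aligned round all boxes are congruent, contacts are whole faces, and we merge across a largest face. This has the least weight.

A piece of length $a$ has $4q^2a+2q^2+2$ surface points. If pieces of lengths $a$ and $a'$ are in contact along $o$ block faces, they share $(qo+1)(q+1)$ points. The weight of this contact is
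\[
W_\ell+4q^2(a+a'-\ell)-q(q+1)(o-1).
\]
The merges of round $\ell$ have $a+a'=\ell$ and $o=1$, so their weight is $W_\ell$. Since $4q\ge3(q+1)$, it remains to check that every contact satisfies
\begin{equation}\label{eq:stagger}
3(a+a'-\ell)\ge o-1 .
\end{equation}
We always have $o\le\min(a,a')$, and $o=1$ when the pieces have the same color.
\begin{itemize}
\item For $\ell=2$, all lengths are one.
\item For $\ell=3$, the lengths are one or two. Pieces of length one have $i+j+l\equiv0\pmod3$, so no two of them are in contact. Both $(1,2)$ and $(2,2)$ satisfy~\eqref{eq:stagger}.
\item For $\ell=4u$ with $u$ a power of two, red pieces have length $2u$ and blue pieces have length $3u$. Thus $a+a'\ge\ell$. For different colors, the left side of~\eqref{eq:stagger} is $3u$ and $o\le2u$.
\item For $\ell=6u$, the lengths are $4u$ and $3u$. Again $a+a'\ge\ell$. For different colors, the left side is $3u$ and $o\le3u$.\qedhere
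\end{itemize}
\end{proof}

\subsection{Forcing a Large Clique}

After the last round, every blue rod has one piece that contains all positions $-U\le t<U$. Consider even integers $i\in[-U,U)$ and $j,l\in[0,U)$. The block $(i,j,l)$ lies on a blue $x$-rod. We mark one point $p(i,j,l)$ on it.
\begin{itemize}
\item If $i<0$, mark the center of the face shared with $(i,j,l+1)$, which lies on a blue $y$-rod.
\item If $i\ge0$, mark the center of the face shared with $(i,j+1,l)$, which lies on a blue $z$-rod.
\end{itemize}
The marked points are distinct. The pieces that contain them lie within $\ell_\infty$-distance $2qU$ of the origin.

\begin{lemma}\label{lem:clique}
Let $H$ be a finite chordal graph whose vertices include the marked points. If any two marked points on a common piece are adjacent, then $H$ has a clique of size at least $U^3/48$.
\end{lemma}

\begin{proof}
Let $P^-$ and $P^+$ be the marked points with $i<0$ and with $i\ge0$. Each set has size $U^3/8$. There is a clique $K$ such that every component of $H-K$ contains at most half of $P^-$, namely a weighted centroid of a clique tree of $H$ (see~\cite{GRE84}).

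Choose $p(i,j,l)$ and $p(i',j',l')$ independently and uniformly from $P^-$, and consider
\[
p(i,j,l),\quad p(i,j',l),\quad p(i+U,j',l),\quad p(i+U,j',l'),\quad p(i',j',l').
\]
Consecutive points share a piece of direction $y$, $x$, $z$, and $x$, respectively, so they are equal or adjacent. Three of the points are uniform in $P^-$ and two are uniform in $P^+$. The walk therefore meets $K$ with probability at most $24|K|/U^3$. If it avoids $K$, its ends lie in one component of $H-K$, and this has probability at most $1/2$. Hence $|K|\ge U^3/48$.
\end{proof}

\section{Exact Orderings of the 27-Point Grid}\label{sec:27}

For a tiling $\T$, let $X(\T)$ be the set of lattice points interior to its boxes. In the $27$-point graph, the interior of each box $B$ is one region of this state, and its boundary is $S(B)$. A merge corresponds to the move that eliminates the interior points of the common face.

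\begin{lemma}\label{lem:valid27}
In the $27$-point graph, each round of Figure~\ref{fig:rounds} is a $1$-valid stage with threshold $W-1$, where $W$ is the weight of its merges.
\end{lemma}

\begin{proof}
The eight unit cubes around a remaining point $v$ do not all lie in one box. So two of them that share a face lie in different boxes $B$ and $B'$. These boxes are in contact, and $N^+[v]\supseteq S(B)\cup S(B')$. Lemma~\ref{lem:weights} gives (V1).

The first pivot of a merge of $B$ and $B'$ has closed neighborhood exactly $S(B)\cup S(B')$, so its degree is $W-1$. From then on, the closed neighborhood of each remaining point of the move equals the boundary of the newly formed region. By Lemma~\ref{lem:pivot}, every other vertex either has this boundary in its closed neighborhood or still has degree at least $W-1$. This proves (V2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:27}]
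Begin with a stage whose moves are the single points with three odd coordinates. They are pairwise nonadjacent, so each has degree $26$ when it is eliminated. Any other point $v$ that loses a neighbor $v+d$ gains the new neighbor $v+2d$, which remains throughout the stage. So this stage is $1$-valid with threshold $26$. It ends in the state of the initial tiling.

Follow it with the rounds for $q=4$. By Lemma~\ref{lem:valid27} the schedule is $1$-valid. The values of $\ell$ grow geometrically, so $\sum_s\Delta_s=O(U)$. For large $k$ we can therefore choose a power of two $U=\Theta(k)$ such that Lemma~\ref{lem:transfer} applies with $\rho=2qU$.

In the resulting state of the grid, the marked points remain and the interiors of their pieces are eliminated. Marked points on a common piece are thus adjacent in the fill graph. Complete the ordering by arbitrary minimum degree pivots. By Lemma~\ref{lem:clique}, its filled graph has a clique of size $U^3/48=\Omega(n)$.
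\end{proof}

\section{Approximate Orderings of the 7-Point Grid}\label{sec:7}

We use the same boxes in skew coordinates. Define
\[
\psi(x,y,z)=\tfrac12(-x+y+z,\ x-y+z,\ x+y-z).
\]
This maps the vertices with even coordinate sum bijectively to $\Z^3$, and the other vertices bijectively to the centers of unit cubes. The $7$-point graph becomes a bipartite graph between \emph{points} and \emph{cubes}. The cube $v+[0,1]^3$ is adjacent to its six corners other than $v$ and $v+(1,1,1)$. The six cubes adjacent to a point form a cycle in which consecutive cubes share a face.

\subsection{Regions of a Tiling}

Now let $X(\T)$ consist of all cubes and all points interior to boxes. Each box has a lowest and a highest corner in the coordinatewise order. Call the unit cubes of the box at these two corners \emph{extreme}. Let $S'(B)$ be $S(B)$ with eight points removed: these two corners, and the three points at distance one from each of them.

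\begin{lemma}\label{lem:regions7}
In the state $X(\T)$, the following hold.
\begin{enumerate}
\item Each extreme cube is a region by itself. The other cubes of a box $B$ and its interior points form one region, whose boundary is $S'(B)$.
\item Every remaining point lies in $S'(B)\cap S'(B')$ for two distinct boxes. If all box endpoints are multiples of four, these boxes can be chosen to be in contact.
\end{enumerate}
\end{lemma}

\begin{proof}
Interior points at distance one have a common adjacent cube in $B$. A cube of $B$ is adjacent to an interior point unless its only interior corner is its lowest or its highest. That happens exactly for the extreme cubes.

A point $v$ is adjacent to the cubes $v-\eta+[0,1]^3$, where $\eta\in\{0,1\}^3$ is nonconstant. For such a cube to lie in $B$, we need $\eta_i=0$ if $v$ is on the lower face in direction $i$, and $\eta_i=1$ if it is on the upper face. The lowest and highest corners of $B$ therefore have no adjacent cube in $B$. For the six points next to them, the only adjacent cube in $B$ is extreme. Every other corner or edge point has an adjacent cube in $B$ that is not extreme. A point interior to a face has three adjacent cubes in $B$, at most one of them extreme. This proves the first part.

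The lowest corner of an extreme cube is $(0,0,0)$ or $(1,1,1)$ modulo two. So at most two of the six cubes adjacent to a remaining point $v$ are extreme. A box with $v$ on its surface contains at most three of the six. Hence the cubes that are not extreme occupy at least two boxes.

If all endpoints are multiples of four, these lowest corners are $(0,0,0)$ or $(3,3,3)$ modulo four, and at most one of the six cubes is extreme. Five of the others form a path. Two consecutive cubes on this path lie in different boxes, and those boxes are in contact.
\end{proof}

\subsection{Validity of the Rounds}

Degrees are small in the first rounds, where a factor $1+\epsilon$ gives no room for error. We show that all aligned rounds can be executed exactly.

\begin{lemma}\label{lem:aligned7}
In the $7$-point graph, each aligned round is a $1$-valid stage for a suitable order of the points in each move.
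\end{lemma}

\begin{proof}
Let the boxes have sides $p_1,p_2,p_3$, where we merge along the first axis and $p_1$ is smallest. Let $\sigma=|S'(B)|$ for an unmerged box. Its largest face has $f=(p_2+1)(p_3+1)$ points. Put $w=2\sigma-f+6$.

We first bound $|S'(B)\cup S'(B')|$ for distinct boxes. Suppose both are unmerged. If they share a face, each of the two sets omits three points of it, and these six points are distinct. Otherwise they share at most an edge, which has at most $f-6$ points. In both cases the union has size at least $w$. Equality holds for a pair that is due to merge.

A merged box has $|S'|=\sigma+g$, where $g=2p_1(p_2+p_3)\ge16$, and each of its faces has at most $f+g$ points. So if one or both boxes are merged, the union has size at least $2\sigma+g-f\ge w+10$. By Lemma~\ref{lem:regions7}, every closed neighborhood has size at least $w$.

Now consider a merge of $B$ and $B'$. Exactly two extreme cubes of these boxes touch their common face. Each is adjacent to one interior point of that face, which we call \emph{special}. Each also has exactly one neighbor outside $S'(B)\cup S'(B')$, and these two extra neighbors are distinct. Every other interior point of the face has closed neighborhood $S'(B)\cup S'(B')$.

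\emph{Rounds after the first.} The face has at least three interior points, and the two special points are distinct. Use the threshold $w-1$, and eliminate the special points last. The earlier pivots are $1$-greedy as in Lemma~\ref{lem:valid27}.

When a special point is due, let $b$ be the size of the boundary of the new region. Eliminating the first special point removes one boundary point and adds one, so $b\le w-1$ both times. Each remaining special point has a closed neighborhood of size $b+1$. Any other point $v$ of this boundary lies on the surface of $B\cup B'$. Let $e$ be an outward unit normal to a face containing $v$. Then $v$ and $v+e$ have a common adjacent cube. Either $v+e$ remains, or it is interior to another box $B''$ with $v\in S'(B'')$. In both cases $v$ has a neighbor outside $B\cup B'$, so $|N^+[v]|\ge b+1$. Thus the special pivots are $1$-greedy too.

\emph{The first round.} Here $\sigma=18$ and $w=33$. A move is a single face center, which has both extra neighbors, so its closed neighborhood has size $35$. We claim that no closed neighborhood is smaller. If $v\in S'(B)$ for a merged box $B$, then $|N^+[v]|\ge w+10$. Otherwise $N^+[v]$ is as it was at the start of the round, and there are three cases.
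\begin{itemize}
\item A face center has $|N^+[v]|=35$.
\item An edge midpoint is, up to symmetry, $(2,2,1)$. It lies in $S'$ of the boxes centered at $(3,1,1)$ and $(1,3,1)$, which contribute $33$ points. Its two adjacent extreme cubes add $(1,1,2)$ and $(3,3,0)$.
\item A corner lies in six sets $S'(B)$. Each contains six face centers and six edge midpoints, and each such point lies in only two sets $S'(B)$. This gives at least $36$ points.
\end{itemize}
The round is therefore $1$-valid with threshold $34$.
\end{proof}

\begin{lemma}\label{lem:rod7}
If $q^2\ge2/\epsilon$, then in the $7$-point graph rod round $\ell$ is a $(1+\epsilon)$-valid stage with threshold $W_\ell-17$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:regions7} and~\ref{lem:weights} give $|N^+[v]|\ge W_\ell-16$ for every remaining point, which is (V1).

Suppose that $j<(q-1)^2$ points of the move merging $B$ and $B'$ have been eliminated. The next pivot has its neighborhood in $S(B)\cup S(B')$, so its degree is at most $W_\ell-1-j$. By Lemma~\ref{lem:pivot}, the closed neighborhood of any vertex affected by the move contains all remaining points of $S'(B)\cup S'(B')$. So every vertex has degree at least $W_\ell-17-j\ge9q^2$. The two bounds differ by $16\le9\epsilon q^2$, and (V2) follows.
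\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:7}]
Begin with two stages whose moves are single vertices. The first eliminates all cubes and has threshold $6$. After it, every point has $18$ neighbors, at offsets in $\{-1,0,1\}^3$. The second eliminates the points with three odd coordinates and has threshold $18$. In each stage the pivots are pairwise nonadjacent, and a vertex $v$ that loses the neighbor $v+d$ gains the new neighbor $v+2d$. Both stages are thus $1$-valid.

Fix a power of two $q\ge4$ with $q^2\ge2/\epsilon$, and continue with the rounds of Figure~\ref{fig:rounds}. By Lemmas~\ref{lem:aligned7} and~\ref{lem:rod7}, the schedule is $(1+\epsilon)$-valid, and $\sum_s\Delta_s=O_\epsilon(U)$. The map $\psi^{-1}$ at most doubles $\ell_\infty$-norms. We apply Lemma~\ref{lem:transfer} in the original coordinates, with $\rho=4qU$ and $U=\Theta_\epsilon(k)$.

Marked points are interior to faces, so they belong to $S'(B)$ for the pieces $B$ that contain them. After completing the ordering by minimum degree pivots, Lemma~\ref{lem:clique} gives a clique of size $\Omega_\epsilon(n)$.
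\end{proof}

\section{External Degrees on Tetrahedral Meshes}\label{sec:kuhn}

The points between two parallel rods are twins, so their external degrees are too small for the preceding construction. To prove Theorem~\ref{thm:kuhn}, we arrange instead for such vertices to touch three regions.

Let $N=9c_1c_2c_3=n/81$. This is even, and it is the order of $(1,1,1)$ in the vertex group. The map $(x,y,z)\mapsto(x-z,y-z)\in\Z_9^2$ therefore splits the mesh into $81$ induced cycles of length $N$, which we call \emph{lines}. Put $\omega_1=(1,0)$, $\omega_2=(0,1)$, and $\omega_3=(-1,-1)$. A line $h$ is adjacent to the six lines $h\pm\omega_i$. A run of $s<N$ consecutive vertices of $h$ has $s+1$ consecutive neighbors on each of them.

Call the line $(\alpha,\beta)$ a \emph{wire} if $\alpha+\beta\equiv0\pmod3$. No two wires are adjacent. Any other line $h$ is adjacent to exactly three wires $h+\tau\omega_i$, for one sign $\tau$. Each of them has three \emph{private} adjacent lines that the other two do not touch, namely $h+2\tau\omega_i$ and $h+\tau(\omega_i-\omega_j)$ for $j\ne i$. Apart from $h$, each pair of them has one \emph{shared} adjacent line $h+\tau(\omega_i+\omega_j)$. The shared lines are adjacent to $h$, and the private lines are not.

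\subsection{Schedules on the Wires}

We eliminate only vertices of wires. The remaining vertices of a wire are its \emph{joints}, and they cut it into \emph{segments}. The length of a segment is its number of edges. The interior of a segment of length $a\ge2$ is a region. Its boundary consists of two joints and $a$ vertices on each adjacent line. Consequently a joint between segments of total length $L<N$ has degree $6L+2$.

The \emph{halving labels} of a cycle are defined as follows. Give one vertex the label $\infty$, and view the cycle as an arc from this vertex to itself. Recursively split each arc of length $L\ge2$ into a left part of length $\lfloor L/2\rfloor$ and a right part of length $\lceil L/2\rceil$. The splitting vertex gets label $L$. We eliminate in nondecreasing order of labels. A state is \emph{at time $\ell$} if all labels below $\ell$ are eliminated and no label above $\ell$ is.

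\begin{lemma}\label{lem:halving}
Suppose that $\ell\ge2$ is less than the length of the cycle. At time $\ell$, every segment has length between $\lfloor\ell/2\rfloor$ and $\ell$. The two segments at any joint have total length at least $\ell$, with equality if the joint has label $\ell$.
\end{lemma}

\begin{proof}
Every segment is an arc of the recursion, of length at most $\ell$, whose parent has length at least $\ell$. So it has length at least $\lfloor\ell/2\rfloor$, and at least $\lceil\ell/2\rceil$ if it is a right part.

Consider a joint of finite label $L\ge\ell$. If its two parts are segments, their total is $L$. This is the case when $L=\ell$. Otherwise one part has length at least $\ell$, so $L\ge2\ell-1$. The segment to the left of the joint is then either a right part, or has length $\lfloor L/2\rfloor\ge\ell-1$. In both cases its length is at least $\lceil\ell/2\rceil$, which suffices. To the left of the joint labeled $\infty$ there is always a right part.
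\end{proof}

We use halving labels on the wires with $\alpha\not\equiv0\pmod3$. The other wires are \emph{doubled}. On them, alternate vertices get label $2$, and the rest get twice the halving labels of a cycle of length $N/2$. Exactly one of the three wires adjacent to a line is doubled.

For $3\le\ell\le N/4$, apply Lemma~\ref{lem:halving} to the shorter cycle at time $\lceil\ell/2\rceil$. It shows that segments of a doubled wire have length at least $2\lfloor\lceil\ell/2\rceil/2\rfloor$. This is at least $2$, at least $\lfloor\ell/2\rfloor$ for odd $\ell$, and at least $\ell/2-1$ for even $\ell$. For $2\le\ell\le N/4$, segments of a doubled wire have length at most $\ell$, and the statement about joints also holds for them.

\subsection{Bounding the External Degrees}

\begin{lemma}\label{lem:external}
At any time $2\le\ell\le N/4$, no joint has a twin other than itself, and every remaining vertex has external degree at least $6\ell+2$.
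\end{lemma}

\begin{proof}
The closed neighborhood of a joint meets only one wire. The closed neighborhood of a vertex on another line meets exactly the three adjacent wires, and these determine that line. So twins lie on the same line.

Each wire has at least four joints. The closed neighborhood of a joint contains, on its wire, just that joint and the two next to it. Hence distinct joints are not twins. The bound for joints follows from Lemma~\ref{lem:halving}.

Let $v$ lie on a line $h$ that is not a wire. The set $N^+[v]\cap h$ is an arc with between $3$ and $2\ell+1<N$ vertices. Each end of this arc has a neighbor on $h$ outside the arc, so neither end is a twin of $v$. Therefore
\[
\ext(v)\ge|N^+[v]\setminus h|+2 .
\]
The set $N^+[v]$ contains at least two vertices of each line adjacent to $h$. This gives $\ext(v)\ge14$ and settles $\ell=2$.

The vertex $v$ has two consecutive neighbors on each adjacent wire. So it touches a region of every such wire whose segments all have length at least two. For $\ell=3$ this holds for the doubled wire. Its private lines contribute six more vertices, and $\ext(v)\ge20$.

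For $\ell\ge4$, the vertex $v$ touches regions of all three wires, in segments of lengths $a_1,a_2,a_3$. Counting joints, private lines, and shared lines gives
\[
\ext(v)\ge8+3(a_1+a_2+a_3)+\sum_{i<j}\max(a_i,a_j).
\]
If $\ell=2b+1$, then all $a_i\ge b$, and the right side is at least $12b+8=6\ell+2$. If $\ell=2b$, then two of the lengths are at least $b$ and the third is at least $b-1$. The right side is then at least $12b+5>6\ell+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kuhn}]
Eliminate the wire vertices with label at most $N/4$, in nondecreasing order of labels. A pivot of label $\ell$ has degree $6\ell+2$. By Lemma~\ref{lem:external} it has no other twin, and it minimizes both the degree and the external degree.

Apply Lemma~\ref{lem:halving} at time $\lfloor N/4\rfloor+1$ to a wire with halving labels. One of its segments has length greater than $N/8$. The boundary of the corresponding region is a clique on more than $3N/4=n/108$ vertices.
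\end{proof}

\end{document}
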